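# 1 Stability of exactness of SC-bound

Claude

*Autonomous unpublished manuscript*

The splitting and connectivity (SC) bound [2] is exact for every set of classifiers that has one source, has one sink, and contains all its boolean cubes [1]. Here we ask whether a set with a *nearly* exact SC-bound must be close to such a set. If the star number is at most $d\ge2$ and the training sample is longer than $d$, the answer is yes, with the optimal Hölder exponent $2/(d+1)$. For unrestricted sets the answer is no. We first define the quantities involved.

A set $\mathbb X$ of $L=\ell+k$ objects is split uniformly at random into a training sample $X$ of length $\ell$ and a test sample $\bar X$ of length $k$. We identify a classifier with the set of objects on which it errs, and write $a+x$ and $a-x$ for adding and removing an object. A *chain* is a sequence of sets in which each step adds one object. The SC-graph of a set of classifiers $A$ has an edge $a\prec b$ when $b$ is $a$ with one object added. The protective and prohibitive subsets of $a\in A$ are

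$$X_a=\{x\notin a: a+x\in A\},\qquad X'_a=\bigcup_{b\in A,\ b\subseteq a}(a\setminus b),$$

and $u(a)=|X_a|$ is its connectivity. The PessERM $\mu_A$ minimizes $|a\cap X|$ and, among the minimizers, maximizes $|a|$. Remaining ties are broken by any fixed rule.

Say that $a$ is *counted* on $S\subseteq\mathbb X$ if $X_a\subseteq S$ and $X'_a\cap S=\varnothing$, and let $N(S)$ be the number of such classifiers. A classifier *overfits* if its test error rate minus its training error rate is at least $\varepsilon$. Let $Q_\varepsilon$ be the probability that $\mu_AX$ overfits. The SC-bound $\tilde Q_\varepsilon$ is the expected number of counted classifiers that overfit. Since $\mu_AX$ is always counted (Lemma 3), the *defect* of the bound is

$$\delta=\max_{-1\le\varepsilon\le1}\big(\tilde Q_\varepsilon-Q_\varepsilon\big)=\mathsf E\,N(X)-1 .$$

The maximum includes nonpositive thresholds. Thus $\delta$ measures the failure of the identity $[\mu X=a]=[X_a\subseteq X][X'_a\subseteq\bar X]$ characterized in [1].

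Call a set $B$ *exact* if its SC-graph has one source and one sink, and $B$ contains the boolean cube $\{b\cup J:J\subseteq X_b\}$ of each of its members. The *distance of $A$ from exactness* is

$$\rho=\min_{B\text{ exact}}\mathsf P\big[\mu_AX\ne\mu_BX\big].$$

A set $V\subseteq\mathbb X$ is a *star* if some classifier has no errors on $V$ and, for every $x\in V$, some classifier errs on $x$ and nowhere else on $V$. The largest size $\mathfrak s$ of a star is the *star number* of Hanneke and Yang [3], centered at the true labels. Each $X_a$ is a star, so $u(a)\le\mathfrak s$.

**Theorem 1** *There is an absolute constant $C$ such that the following hold for every nonempty set $A$.*

1. *If $\mathfrak s\le d$ and $2\le d<\ell$, then $\rho\le Cd^2\,\delta^{2/(d+1)}$.*
2. *If $u(a)\le d$ for all $a\in A$ and $2\le d<\ell$, then $\rho\le Cd^2\,\delta^{2/(d+2)}$.*
3. *If some classifier of $A$ is contained in all the others, then $\rho\le\delta$.*

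Theorem 9 will show that the exponent in part 1 is optimal for every $d\ge2$, and that the condition $\ell>d$ cannot be dropped. In part 2 the best exponent therefore lies between $2/(d+2)$ and $2/(d+1)$; we do not determine it. Theorem 10 will show that for unrestricted sets one can have $\delta\to0$ and $\rho\to1$, even when $\ell=k$.

The closest earlier result is [1], which treats $\delta=0$. It proves that exact sets have zero defect, and proves the converse when $\ell\ge2\max u(a)$ and $k\ge2\max|X'_a|$. Up to errors common to all classifiers, exact sets are antimatroids. Ardila and Maneva [4] characterized antimatroids by a partition of the Boolean lattice into intervals, and by the corresponding identity for the total weight. Theorem 1 is a stability version of that characterization for samples of fixed length. Ishkina and Vorontsov [5] compared combinatorial bounds with exact values for threshold rules. We know of no earlier result that derives the structure of a set from a small positive defect.

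The proof uses an auxiliary sample much longer than $X$ to find a classifier with very few errors, and then builds an exact set underneath that classifier. We begin with a standard description of antimatroids.

**Lemma 2** *A set $B$ is exact iff it is closed under union and all its members are reached by chains in $B$ from one member $s$. In that case $\mu_BX$ is the largest $b\in B$ with $b\cap X=s\cap X$.*

**Proof:** Let $B$ be exact, with source $s$. Descending along edges from any member leads to $s$. For two chains $(a_i)$ and $(b_j)$ starting at $s$, induction on $i+j$ gives $a_i\cup b_j\in B$. Indeed, $a_i\cup b_{j-1}$ and $a_{i-1}\cup b_j$ each exceed $a_{i-1}\cup b_{j-1}$ by at most one object, so their union lies in its cube.

Conversely, $s$ is the only source, and closure under union gives the cubes. If $b\ne\bigcup B$, follow a chain from $s$ to $\bigcup B$ until it first leaves $b$. The union of that member with $b$ is an upper neighbor of $b$, so the sink is unique. The formula for $\mu_BX$ is immediate. ■

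In proving Theorem 1 we may assume $\bigcap A=\varnothing$. Removing the common errors from all classifiers changes neither $\delta$, $u$, $\mathfrak s$, nor the choice made by the PessERM. For the reduced set we will construct an exact $B$ with source $\varnothing$. Discard the members of $B$ that contain a common error, and add the common errors to the rest. The result is exact, and every agreement between the two algorithms is preserved.

For $S\subseteq\mathbb X$ put

$$A(S)=\{a\in A:a\cap S=\varnothing\},\qquad m(S)=\bigcup A(S).$$

Call $S$ *consistent* if $A(S)\neq\varnothing$. Call it *regular* if it is consistent and every member of $A(S)$ is joined to $m(S)$ by a chain in $A$. For regular $S$ we have $m(S)\in A(S)$ and $X_{m(S)}\subseteq S$. For a regular training sample, $\mu_AX=m(X)$.

A classifier $a\in A(S)$ is *spurious* on $S$ if $X_a\subseteq S$ but $a\ne m(S)$.

**Lemma 3** *Every $S$ has $N(S)\ge1$, and $\mu_AX$ is counted on $X$. A consistent set is regular iff no classifier is spurious on it. If $\bigcap A=\varnothing$ and $N(S)=1$, then $S$ is regular and the counted classifier is $m(S)$. In that setting, therefore, $X$ is irregular with probability at most $\delta$.*

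**Proof:** Fix $b\in A$. Among the $a\in A$ with $a\cap S\subseteq b\cap S$, minimize $|a\cap S|$ and then maximize $|a|$. An object of $X_a\setminus S$ or of $X'_a\cap S$ would give a better choice, so $a$ is counted. The same argument applies to $\mu_AX$.

From any member of $A(S)$, ascend along edges inside $A(S)$ for as long as possible. The ascent stops at a counted classifier that is either spurious or equal to $m(S)$. No nontrivial chain in $A(S)$ starts at a spurious classifier. This proves the criterion for regularity.

If only one classifier $a$ is counted, the first paragraph gives $a\cap S\subseteq\bigcap A=\varnothing$. Every ascent then ends at $a$, so $a=m(S)$ and $S$ is regular. ■

The next lemma builds an exact set from any family $\mathcal T$ of regular training samples. Call $f\subseteq\mathbb X$ *safe* if $f\subseteq m(X)$ for every $X\in\mathcal T$ disjoint from $f$. Let $B$ consist of the sets reached from $\varnothing$ by chains of safe sets.

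**Lemma 4** *The set $B$ is exact. If $S$ is regular and $B\cap A(S)\neq\varnothing$, then $m(S)\in B$. If $X\in\mathcal T$ and $B\cap A(X)\ne\varnothing$, then $\mu_BX=\mu_AX$.*

**Proof:** Unions of safe sets are safe, so $B$ is closed under union and Lemma 2 applies. All members of $A$ are safe, so a chain to a member of $A(S)$ extends to $m(S)$. Finally, for $X$ as stated, $m(X)$ belongs to $B$ and contains every safe set disjoint from $X$. ■

This already proves part 3 of Theorem 1. There $\varnothing\in A$, and we take all regular samples as $\mathcal T$.

In general we must connect $\varnothing$ to $A$ by safe chains. Fix $n$ with $\ell\le n\le L$ and an ordering $z_1,\dots,z_L$ of $\mathbb X$, and put $Z_t=\{z_1,\dots,z_t\}$. Call the ordering *regular* if $Z_\ell,\dots,Z_n$ are all regular. For a regular ordering put $R=m(Z_n)$.

An object $y$ is *exceptional* if $Z_\ell+y$ is inconsistent, or if $Z_t+y$ is consistent but irregular for some $t\in[\ell,n]$. For every other $y$ define

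$$\tau(y)=\max\{t\le n: Z_t+y\text{ is consistent}\},\qquad g_y=m\big(Z_{\tau(y)}+y\big)\in A .$$

Call such a $y$ *short-lived* if $\tau(y)<n$. Short-lived objects belong to $R$. The *key* of $y$ is the pair $(\tau(y),|g_y|)$, and keys are compared lexicographically.

**Lemma 5** *Let $y\in R$ be nonexceptional and put $t=\tau(y)$. Then $y\in X_{g_y}\subseteq Z_t+y$. Every nonexceptional object $y'\notin g_y+y$ has a larger key than $y$.*

**Proof:** The inclusion follows from the maximality of $g_y$. Since $y\in R\subseteq m(Z_t)$, a chain from $g_y$ to $m(Z_t)$ has at least one step. Its first step adds an object of $X_{g_y}\setminus Z_t$, which must be $y$. Hence $g_y+y\in A(Z_t+y')$. Therefore $\tau(y')\ge t$, and in case of equality $|g_{y'}|>|g_y|$. ■

**Lemma 6** *Fix a regular ordering. Let $D$ contain all exceptional objects, and suppose that $u(g_y)\ge\mathfrak s$ for every short-lived $y\notin D$. Let $\mathcal T$ consist of the regular samples $X$ such that*

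$$X\cap D=\varnothing\qquad\text{and}\qquad X\cap g_y=\varnothing\ \text{ for all }y\in X\cap R. \tag{1}$$

*Then the set $B$ of Lemma 4 satisfies $\mu_BX=\mu_AX$ for all $X\in\mathcal T$.*

**Proof:** For $X\in\mathcal T$ we have $R\in A(X)$ if $X\cap R=\varnothing$. Otherwise $g_y\in A(X)$ for each $y\in X\cap R$. By Lemma 4 it suffices to show that $B$ contains $R$ and every $g_y$ with $y\notin D$.

*Step 1: $A(Z_n)\subseteq B$.* Call $f\subseteq R$ *low* if $f\subseteq g_y$ for all $y\in R\setminus(D\cup f)$. Low sets are safe by the preceding paragraph. Every $f\in A(Z_n)$ is low, because $y\notin f$ implies $f\in A(Z_n+y)$.

From a nonempty low set $f$, remove an object of $D$ if it has one. Otherwise remove its object $y$ of largest key; Lemma 5 then gives $f-y\subseteq g_y$. In both cases the remaining set is low. Repeating this shows that all low sets are in $B$.

*Step 2: a deletion rule.* Suppose $f\in B$, and either $y\in D$, or $y\in R\setminus D$ and $f-y\subseteq g_y$. We claim that $f-y\in B$.

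Let $f'\subseteq f$ be safe, and let $X\in\mathcal T$ be disjoint from $f'-y$. If $y\notin X$, then $f'\subseteq m(X)$. If $y\in X$, then $y\notin D$ and $f'-y\subseteq g_y\subseteq m(X)$. So $f'-y$ is safe, and we can delete $y$ throughout a chain leading to $f$.

*Step 3: $g_y\in B$ for $y\notin D$.* We use downward induction on the key. If $\tau(y)=n$, Step 1 applies. Otherwise put $t=\tau(y)$ and take a chain

$$g_y=b_0\prec b_1\prec\dots\prec b_r=m(Z_t),\qquad b_i=b_{i-1}+y_i .$$

By Lemma 5, $y_1=y$. We claim that $b_{i-1}=m(Z_t+y_i)$ for every $i$. If not, some $c\in A(Z_t+y_i)$ contains an object $y_j$ with $j>i$. Then $(X_{g_y}-y)+y_i+y_j$ is a star. Its witnesses are $g_y$, the classifiers $g_y+x$ for $x\in X_{g_y}-y$, and the classifiers $b_i$ and $c$. It has $u(g_y)+1>\mathfrak s$ elements, a contradiction.

Let $i\ge2$ be the first index with $y_i\notin D$, or put $i=r+1$ if there is none. If $i\le r$, then $y_i$ has a larger key than $y$. So $g_{y_i}\in B\cap A(Z_t+y_i)$, and Lemma 4 gives $b_{i-1}\in B$. If $i=r+1$, the same conclusion follows from $R\in B\cap A(Z_t)$. Now use Step 2 to delete $y_2,\dots,y_{i-1}$, and then $y$. This gives $g_y\in B$. ■

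It remains to choose the ordering so that most samples satisfy (1). Put $p=\ell/L$ and $K=en/\ell$. For a regular ordering let $E$ and $W$ be the sets of exceptional and short-lived objects, and let $W_d=\{y\in W:u(g_y)=d\}$. Define

$$\Theta_1=p|E|+p|W\setminus W_d|+p\sum_{y\in W_d}\min(1,p|g_y|),\qquad \Theta_2=p|E|+p|W|,\qquad \Theta_3=p|R| .$$

For an irregular ordering set all three equal to zero.

**Lemma 7** *Suppose $\bigcap A=\varnothing$, $u(a)\le d$ for all $a\in A$, and $2\le d<\ell$. A uniformly random ordering is irregular with probability at most $3K^{d+1}\delta$, and*

$$\mathsf E\Theta_1\le38dK^{d-1}\delta,\qquad \mathsf E\Theta_2\le6dK^d\delta,\qquad \mathsf E\Theta_3\le6dK^d\delta+ed/K .$$

**Proof:** For $a\in A$ and $z\in a\setminus X'_a$ put

$$\sigma_a=\mathsf P[a\text{ is spurious on }X],\qquad w_{a,z}=\mathsf P\big[X_a\subseteq X,\ X\cap a=\{z\}\big].$$

For fixed $a$ these events are disjoint. In each of them $a$ is counted, and $N(X)\ge2$ by Lemma 3. Hence

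$$\sum_a\sigma_a+\sum_{a,z}w_{a,z}\le\mathsf E\,N(X)[N(X)\ge2]\le2\delta. \tag{2}$$

We compare sample lengths in the manner of Clarkson and Shor [6]. Let $J$ be a set of $j\le\ell$ objects, and let $\Pi$ be a set of placements of $J$ in the ordering. Let $\mathcal D$ be a family of subsets of $\mathbb X\setminus J$ that is closed under taking subsets. Let $G$ be the event that the first $\ell-j$ objects outside $J$ form a member of $\mathcal D$. This event is independent of the placement of $J$, and it holds whenever $Z_\ell\setminus J\in\mathcal D$. Since $\ell(\ell-1)\cdots(\ell-j+1)\ge(\ell/e)^j$, we obtain

$$\mathsf P[J\text{ is placed in }\Pi,\ G]\le|\Pi|\,(e/\ell)^j\;\mathsf P[J\subseteq X,\ X\setminus J\in\mathcal D]. \tag{3}$$

We use (3) in two ways, writing $u=u(a)$.

- Take $J=X_a$, and let $\mathcal D$ consist of the $S$ such that $a$ is spurious on $S\cup X_a$. The last probability in (3) is $\sigma_a$.
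- Take $J=X_a+z$, and let $\mathcal D$ consist of the sets disjoint from $a$. The last probability is $w_{a,z}$.

We also use the following observation. If $S$ is regular and $S+z$ is inconsistent, then $a=m(S)$ satisfies $z\in a\setminus X'_a$, because every classifier contained in $a$ errs on $z$.

*Irregular orderings.* The set $Z_\ell$ is inconsistent with probability at most $\delta$. By (3) with $|\Pi|\le n^u$, a given $a$ is spurious on one of $Z_\ell,\dots,Z_n$ with probability at most $K^u\sigma_a$. In the remaining case some $Z_t$ is regular and $Z_{t+1}$ is inconsistent. For given $a=m(Z_t)$ and $z=z_{t+1}$, this has probability at most $K^{u+1}w_{a,z}$ over all $t<n$ together. By (2) the total is at most $3K^{d+1}\delta$.

*Exceptional objects.* Suppose $Z_\ell+y$ is inconsistent. Put $a=m(Z_\ell)$ and $z=y$, and apply (3) with $|\Pi|\le\ell^uL$. The contribution to $\mathsf E\,p|E|$ is at most $e^{u+1}w_{a,y}\le e^2K^{d-1}w_{a,y}$.

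Otherwise some $a$ is spurious on a set $Z_t+y$. Then $y\in X_a$, since $a$ is not spurious on $Z_t$. Apply (3) with $|\Pi|\le n^{u-1}L$ and sum over $y\in X_a$. The contribution is at most $edK^{d-1}\sigma_a$. Altogether,

$$\mathsf E\,p|E|\le8dK^{d-1}\delta. \tag{4}$$

*Short-lived objects.* Fix $y\in W$, $t=\tau(y)$, $a=g_y$ and $z=z_{t+1}$. Then $z\in a\setminus X'_a$, $y\in X_a$ and $X_a-y\subseteq Z_t$. So $J=X_a+z$ has at most $Lt^{u-1}$ placements.

Moreover, the first $t-u+1$ objects outside $J$ avoid $a$. Given $G$, each further object avoids $a$ with conditional probability at most $1-(|a|-1)/L$. Thus $p$ times the probability of these data is at most

$$e\,(e/\ell)^u\,t^{u-1}\,w_{a,z}\Big(1-\frac{|a|-1}{L}\Big)^{t-\ell}. \tag{5}$$

Dropping the last factor and summing over $y\in X_a$ and $\ell\le t<n$ gives at most $eK^uw_{a,z}$.

For $u=d$ we also use

$$\min(1,p|a|)\Big(1-\frac{|a|-1}{L}\Big)^{t-\ell}\le\frac{2\ell}{t}.$$

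This is trivial for $t\le2\ell$. For $t>2\ell$ the left side is at most $ep|a|\exp(-|a|(t-\ell)/L)\le\ell/(t-\ell)$. With the weight $\min(1,p|a|)$, the sum of (5) is therefore at most

$$2e^2d\,(e/\ell)^{d-1}w_{a,z}\sum_{\ell\le t<n}t^{d-2}\le4e^2K^{d-1}w_{a,z}.$$

Together with (2), (4) and $K\ge e$, these estimates give the bounds on $\Theta_1$ and $\Theta_2$.

*The other objects of $R$.* Let $y\in R\setminus(E\cup W)$. Then $y\notin Z_n$, the set $Z_n+y$ is regular, and $y\in X_{m(Z_n+y)}$ by Lemma 5. A regular set $S$ of size $n+1$ has at most $d$ elements in $X_{m(S)}$. By symmetry, the expected number of such $y$ is at most $(L-n)d/(n+1)$. Multiplying by $p$ gives at most $ed/K$, which proves the bound on $\Theta_3$. ■

We can now prove the remaining two parts of the main theorem.

**Proof of Theorem 1, parts 1 and 2:** For part 1 put $\kappa=d+1$, $\Theta=\Theta_1$ and $D=E\cup(W\setminus W_d)$. For part 2 put $\kappa=d+2$, $\Theta=\Theta_2$ and $D=E\cup W$. In both cases $D$ satisfies the hypothesis of Lemma 6.

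Let $K_0=(6\delta)^{-1/\kappa}$, with $K_0=\infty$ if $\delta=0$. If $K_0<e$, the claim is trivial for large $C$. Otherwise take $n=\min(L,\lfloor K_0\ell/e\rfloor)$. Then $K^{d+1}\delta\le1/6$, so the ordering is regular with probability at least $1/2$.

If $n=L$, then $\mathbb X$ is consistent. Hence $\varnothing\in A$, and part 3 finishes the proof.

If $n<L$, then $K_0/2\le K\le K_0$. Lemma 7 gives $\mathsf E\Theta\le7d/K_0^2$ and $\mathsf E\Theta_3\le8d/K_0$. By Markov's inequality, some regular ordering has

$$\Theta\le35d/K_0^2,\qquad p|R|\le40d/K_0 .$$

Fix this ordering. A sample violates (1) only in one of three ways:

- it meets $D$;
- it contains some $y\in W\setminus D$ together with an object of $g_y$;
- it contains some $y\in R$ with $\tau(y)=n$ together with an object of $g_y\subseteq R-y$.

The first two events have total probability at most $\Theta$. The third has probability at most $(p|R|)^2/2$. By Lemmas 3 and 6,

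$$\rho\le\delta+35d/K_0^2+800d^2/K_0^2\le Cd^2\delta^{2/\kappa}.\qquad ■$$

We finish with two examples that show the limits of stability. Both use a set that behaves like an antimatroid on any $d$ objects, yet has no object that could be the first error of an exact set. We obtain it by wrapping the triangle matroid of Ardila and Billey [7] around a torus and closing sets under rooted circuits, a standard device (see [4]).

**Lemma 8** *For every $d\ge2$ there is a set $A_d$ of nonempty classifiers on a finite set $\Gamma$, with $\Gamma\in A_d$, $\bigcap A_d=\varnothing$ and the following properties.*

1. *Its star number is at most $d$.*
2. *Every set of at most $d$ objects is consistent, and every consistent $S$ has $N(S)=1$.*
3. *For every $x\in\Gamma$ there is a pair $S_x\subseteq\Gamma-x$ with $x\notin m(S_x)$.*

**Proof:** Let $\Gamma=(\mathbb Z/4d^3\mathbb Z)^2$. A *triangle of size* $\gamma-\alpha-\beta+1\in[1,2d]$ is the image in $\Gamma$ of

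$$\{(i,j)\in\mathbb Z^2: i\ge\alpha,\ j\ge\beta,\ i+j\le\gamma\}.$$

Call $I\subseteq\Gamma$ *independent* if $|I|\le d+1$ and $|I\cap T|\le\operatorname{size}T$ for every triangle $T$.

The argument of [7, Theorem 4.1] shows that this is a matroid, as follows. Let $I$ be independent with $|I|\le d$, and call $T$ *tight* if $|I\cap T|=\operatorname{size}T$. Two tight triangles $T,T'$ that meet can be lifted together to $\mathbb Z^2$. Taking minima and maxima of their parameters, we see that $T\cap T'$ is a triangle, and that $T\cup T'$ lies in a triangle $H$ with

$$\operatorname{size}H=\operatorname{size}T+\operatorname{size}T'-\operatorname{size}(T\cap T')\le|I\cap(T\cup T')| .$$

So $H$ is tight. Hence the maximal tight triangles are disjoint, they cover $I$, and their sizes sum to $|I|$. Any larger independent set has a point outside their union, and that point can be added to $I$. This is the exchange axiom. It also shows that a set of rank at most $d$ has at most $d^2$ points.

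A circuit with at most $d+1$ points lies in a triangle of size at most $d$. Define its *root* to be its lexicographically least point in a lift of that triangle. Each other point differs from the root by a lexicographically positive vector with entries of absolute value less than $d$. In particular, the root does not depend on the lift.

Call $F$ *closed* if it has rank at most $d$ and contains the root of every such circuit whose other points lie in $F$. Put

$$A_d=\{\Gamma\setminus F:F\text{ is closed}\}.$$

Flats of rank at most $d$ are closed, and so are intersections of closed sets. Thus $S$ is consistent iff it has rank at most $d$, and it then has a least closed superset $\operatorname{cl}S$. The empty set is closed, $\Gamma$ is not, and every point is consistent. This gives the assertions preceding the list.

A star is consistent. If it had more than $d$ points, it would contain a circuit. No classifier errs on the root of a circuit without erring on another of its points. This proves property 1.

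For $a=\Gamma\setminus F\in A_d$, the set $X_a$ consists of the points of $F$ that are not roots of circuits inside $F$. We claim that every closed $F'\supseteq X_a$ contains $F$. Otherwise each point of $F\setminus F'$ is the root of a circuit having another point in $F\setminus F'$. Passing repeatedly to such a point produces a cycle of at most $d^2$ steps. The steps sum to a lexicographically positive vector with entries of absolute value less than $d^3$. This vector is nonzero in $\Gamma$, a contradiction.

Now let $a=\Gamma\setminus F$ be counted on a consistent set $S$. The claim gives $F\subseteq\operatorname{cl}S$. Then $\operatorname{cl}S\setminus F\subseteq X'_a$ is disjoint from $S$, so $S\subseteq F$ and $F=\operatorname{cl}S$. This proves property 2.

Finally, take $S_x=\{x+(1,0),\,x+(0,1)\}$. Together with $x$ it forms a circuit with root $x$, which proves property 3. ■

Below, a *dummy* is an object on which no classifier of $A$ errs.

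**Theorem 9** *For every $d\ge2$ there is $c_d>0$ such that, whenever $\ell\ge2$ and $p=\ell/L\le c_d$, some set with $\mathfrak s\le d$ satisfies*

$$\rho\ge c_d\,p^2,\qquad\delta\le p^{d+1}/c_d .$$

*This set has $\delta=0$ if $\ell\le d$, and it has $\tilde Q_\varepsilon=Q_\varepsilon$ for all $\varepsilon>0$.*

**Proof:** Take $A=A_d$ and add $L-|\Gamma|$ dummies. By Lemma 8,

$$\delta\le|A_d|\,\mathsf P\big[|X\cap\Gamma|>d\big]\le|A_d|\binom{|\Gamma|}{d+1}p^{d+1},$$

and $\delta=0$ if $\ell\le d$.

For small enough $c_d$, every $S\subseteq\Gamma$ with $|S|\le2$ equals $X\cap\Gamma$ with probability at least $c_dp^2$. Suppose that an exact set $B$ disagrees with $A$ with smaller probability than this. Then $m(S)\in B$ for every such $S$. The source of $B$ is contained in each $m(\{x\})$, so it is empty. Since $\Gamma=m(\varnothing)\in B$, a chain to $\Gamma$ shows that $\{x\}\in B$ for some $x\in\Gamma$. But then $x\in\mu_BX\setminus\mu_AX$ whenever $X\cap\Gamma=S_x$, a contradiction.

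For the last assertion, take $c_d$ small enough that $|\Gamma|/k\le1/\ell$. A consistent $X$ has $N(X)=1$. On an inconsistent $X$, every classifier has a training error rate at least as large as its test error rate. So no split contributes to $\tilde Q_\varepsilon-Q_\varepsilon$ when $\varepsilon>0$. ■

Letting $p\to0$ shows that the exponent $2/(d+1)$ cannot be increased. The last assertion shows why the defect has to include nonpositive thresholds.

In the second example the lengths satisfy the conditions of the necessity theorem of [1]. So that theorem has no stable version that is uniform over all sets.

**Theorem 10** *For every $\eta>0$ there are lengths $\ell=k$ and a set $A$ with $\ell\ge2\max u(a)$ and $k\ge2\max|X'_a|$ such that $\delta<\eta$ and $\rho>1-\eta$.*

**Proof:** Let $\Gamma$ and $A_2$ come from Lemma 8 with $d=2$, and let $r$ be large. Take $M=6^r$ disjoint *blocks*, each a copy of $\Gamma\times\{1,\dots,r\}$. Let $A$ consist of all subsets of their union whose projection to $\Gamma$ belongs to $A_2$ in every block.

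Add dummies and let $\ell=k\to\infty$. The length conditions eventually hold. The law of the split of the blocks tends, in total variation, to that of independent fair coins, and we compute in this limit. In a given block, let $S$ be the set of $x\in\Gamma$ whose whole fiber lies in $X$. Each point belongs to $S$ independently with probability $2^{-r}$.

*The defect.* The number $N(X)$ is the product of the corresponding numbers for the blocks. Let $\tilde a$ be counted in one block, and let $a$ be its projection.

If $x\in X_a$, the entire fiber of $x$ is protective for $\tilde a$, so $x\in S$. If $x\in X'_a$, the errors of $\tilde a$ in that fiber are prohibitive, so $x\notin S$. Hence $a$ is counted on $S$.

For $x\in a$, the objects of the fiber outside $\tilde a$ are protective. If $\tilde a$ has at least two objects in the fiber, they are all prohibitive. So over $x\in a\setminus S$ the set $\tilde a$ consists precisely of the test objects, and over $x\in a\cap S$ it has a single object.

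A block therefore has at most $|A_2|r^{|\Gamma|}$ counted classifiers. If $|S|\le2$ it has exactly one, whose projection is $m(S)$. Consequently

$$1+\delta\le\big(1+O(r^{|\Gamma|}8^{-r})\big)^{M},$$

and the right side tends to $1$ as $r\to\infty$.

*The distance.* Let $B$ be exact, with source $s$. Start from $b=s$. By a fixed rule, repeatedly inspect a new non-dummy object $v\notin b$ with $b+v\in B$, and add it to $b$ if it is a test object. By Lemma 2, the final $b$ is contained in $\mu_BX$. If $\mu_BX$ contains no dummy, then $b=\mu_BX$: otherwise the first object outside $b$ on a chain from $s$ to $\mu_BX$ would have been added.

Regard the objects of $s$ as touched at the start, in a fixed order, and other objects as touched when inspected. Since $\mu_AX$ meets every block and contains no dummy, agreement requires every block to be touched.

Let $(x,i)$ be the first touched object of a block. Say that the block *fails* if $(x,i)$ is a test object and $S=S_x$. In that event $(x,i)\in\mu_BX$. But $(x,i)\notin\mu_AX$, because the part of $\mu_AX$ in this block is counted and projects to $m(S_x)$.

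The next block to be touched, and its first touched object, are determined by the contents of the earlier blocks. Given those contents, the block fails with probability at least

$$\tfrac12\,4^{-r}(1-2^{-r})^{|\Gamma|}\ge4^{-r-1}$$

for large $r$. So the probability that all blocks are touched and none fails is at most $(1-4^{-r-1})^M$, which tends to $0$. This event depends only on the split of the blocks, so the passage to the limit $\ell\to\infty$ is uniform in $B$. Choosing first $r$ and then $\ell$ large proves the theorem. ■
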